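\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ach}{\operatorname{arccosh}}
\allowdisplaybreaks

\title{\bf The price of the unit diagonal: minimax risk of row memberships in wide directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately row memberships can be estimated under the directed degree corrected mixed membership (DiDCMM) model with $n$ row nodes and $N\geq n$ column nodes, where $N$ is at most polynomial in $n$. For well-conditioned networks with a fixed fraction of pure nodes, we find the minimax rate up to constants at every sparsity level, and we attain it in polynomial time. The rate stated by Qing (2021) is optimal when $N=O(n\log^4 n)$, and no estimator achieves it in wider networks. The obstacle is the unit diagonal of the connectivity matrix, which ties every mixed row to the extreme points of the column population. If the column degree $d$ is of constant order, the error is at least of order $(\log\log N/\log N)^2$, even when each row has polynomially many edges. If $d=N^{-\alpha}$, consistent estimation is impossible, even when pure rows can be clustered without error. For two communities we compute the sharp constant in the first case, and the exact limit of the risk on infinitely many intervals of $\alpha$ in the second.
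\end{abstract}

\section{Introduction}\label{sec1}
Mixed membership models let a node divide its weight among several communities. For undirected networks, \cite{MMSB} introduces the mixed membership stochastic blockmodel. \cite{JKL} adds degree heterogeneity and removes the resulting ambiguity of scale by giving the connectivity matrix a unit diagonal. Qing \cite{Qing} carries this normalization to directed networks with $n$ row nodes and $N$ column nodes. In that model, called DiDCMM, only the rows have degree parameters. For a well-conditioned network with $N\geq n$, edge probabilities of order $\rho$ and $n\rho\geq C\log N$, Corollary 4.7 of \cite{Qing} states that the spectral algorithm DiMSC estimates every row membership with error
\begin{equation}\label{qingrate}
O\Big(\sqrt{\log(n+N)/(N\rho)}\Big).
\end{equation}
This is the error one would expect if the columns were known. It predicts that collecting more columns improves the rows at the parametric rate.

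Work on pure nodes points the same way. \cite{FP,CLCPC,NST,BT} show that the small side of a very unbalanced bipartite blockmodel can be clustered even when most columns have no edge. Lower bounds for mixed memberships have mainly concerned undirected networks. \cite{JK,KW} obtain optimal rates for memberships, \cite{JF} treats the degree and connectivity parameters, and \cite{NP} shows that, under further conditions, many pure nodes give a polynomial gain in estimating the connectivity matrix. The closest result to ours is \cite{PA}. It uses a diagonal rescaling of the memberships to show that extra layers need not help in an undirected multilayer network whose scale is fixed by one reference layer, and its lower bound has the usual single-layer order. We know of no earlier determination of the risk for mixed rows under DiDCMM when $N\gg n$ and the columns may have few edges.

In this paper, we show that mixed rows behave very differently from pure rows in such networks. Write $d=n\rho$ for the order of the column degrees. We make two contributions.
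\begin{itemize}
\item[(i)] For any fixed number of communities, we prove that the minimax rate is
\[
\min\Big\{1,\ \sqrt{\frac{\log n}{N\rho\min(1,d)}}+\frac{1}{L^{3/2}\sqrt{L+d}}\Big\},\qquad L=\frac{\log N}{\log(e+d^{-1}\log N)}.
\]
The second summand is the cost of the unit diagonal. It is present although a constant fraction of the nodes are pure. It shows that (\ref{qingrate}) is attainable exactly when $N=O(n\log^4n)$, and that consistency requires $d\geq N^{-o(1)}$.
\item[(ii)] For two communities, we compute the risk itself. Let $\epsilon$ be the guaranteed fraction of pure nodes per community. If $N\geq n^{1+c}$ and $N^{-o(1)}\leq d=o(\log N)$, the risk is asymptotic to $\ach^2(1/\epsilon-1)/(8L^2)$. If $d=N^{-\alpha}$ with $1/(\ell+1)<\alpha<1/\ell$ and $\ell$ even, the first summand tends to zero, and $\epsilon>1/10$, the risk converges to an explicit positive constant that depends only on $\ell$ and $\epsilon$.
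\end{itemize}

Several of our tools are borrowed. The pairing of moment matching priors with unbiased estimates of polynomials comes from \cite{LNS,CL,WY}, and \cite{TKV} uses moments to learn binomial mixtures. Logarithmic rates for the endpoint of a distribution observed with additive noise appear in \cite{GT,BKY}. The first half of our algorithm combines diagonal deletion \cite{FP}, the row normalization used for anchor words \cite{Arora}, and successive projection \cite{GV}.

Section \ref{sec2} describes the model and the risk, and Section \ref{sec3} gives the algorithm. Section \ref{sec4} states the results, and Section \ref{sec5} discusses their scope. The proofs are in the appendix.

\textbf{\textit{Notations.}} $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_K$ is the $K$-th singular value, and $e_k$ is the $k$-th coordinate vector. $T_m$ is the Chebyshev polynomial of degree $m$, so that $|T_m|\leq1$ on $[-1,1]$, $T_m(\cosh u)=\cosh(mu)$, and $T_m(1+u)\geq1+m^2u$ for $u\geq0$. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on the constants $K,\epsilon,\tau,B$ of Section \ref{sec2}. Throughout, $n$ is sufficiently large.

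\section{The model and the minimax risk}\label{sec2}
Row node $i\leq n$ has a probability vector $\pi_i\in\mathbb{R}^K$ and a degree parameter $\theta_i$. Column node $j\leq N$ has a probability vector $\pi^c_j\in\mathbb{R}^K$. Under DiDCMM, the entries of $A\in\{0,1\}^{n\times N}$ are independent with means
\[
\Omega_{ij}=\theta_i\,\pi_i^\top P\pi_j^c,
\]
where $P$ is a nonnegative $K\times K$ matrix. Let $\Pi$ be the matrix with rows $\pi_i^\top$. Our $n,N,\Pi$ are the $n_r,n_c,\Pi_r$ of \cite{Qing}.

Fix $K\geq2$, $\epsilon\in(0,1/K)$, $\tau\in(0,1/2]$ and $B\geq1$. For $n\leq N\leq n^B$ and $0<\rho\leq1/2$, let $\mathcal{Q}$ be the class of parameters satisfying the following conditions.
\begin{itemize}
\item (C1) $P_{kk}=1$ and $\sum_{l\neq k}P_{kl}\leq1-\tau$ for every $k$.
\item (C2) Each community $k$ has at least $\epsilon n$ pure rows ($\pi_i=e_k$) and at least $\epsilon N$ pure columns ($\pi^c_j=e_k$).
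\item (C3) $\tau\rho\leq\theta_i\leq\rho$ for every $i$.
\end{itemize}
We use the loss of \cite{Qing} and its minimax risk,
\[
\mathcal{L}(\hat\Pi,\Pi)=\min_{\mathcal{P}}\max_{i\leq n}\|e_i^\top(\hat\Pi-\Pi\mathcal{P})\|_1,\qquad
\R=\inf_{\hat\Pi}\sup_{\mathcal{Q}}\E\,\mathcal{L}(\hat\Pi,\Pi),
\]
where $\mathcal{P}$ runs over permutation matrices. Estimators may be randomized and may depend on the class. Set
\begin{equation}\label{rates}
d=n\rho,\quad \delta=\sqrt{\frac{(1+d)\log n}{Nn\rho^2}},\quad
L=\frac{\log N}{\log(e+d^{-1}\log N)},\quad \gamma=\frac1{L^{3/2}\sqrt{L+d}},
\end{equation}
and $\bar\delta=\delta+1/n$.

\begin{rem}
A unit diagonal, full rank and pure nodes do not identify $\Pi$ unless the pairing of row and column communities is also fixed. Indeed, exchanging the columns of $P=\left(\begin{smallmatrix}1&1/2\\1/4&1\end{smallmatrix}\right)$ gives $\diag(\frac12,\frac14)\left(\begin{smallmatrix}1&2\\4&1\end{smallmatrix}\right)$. Absorbing the diagonal factor into the rows changes the membership $(\frac12,\frac12)$ to $(\frac23,\frac13)$. Condition (C1) fixes the pairing. By Lemma \ref{ideal} below, $\Pi$ is identifiable in $\mathcal{Q}$, so our lower bounds do not come from this ambiguity.
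\end{rem}

\section{Algorithm}\label{sec3}
\subsection{The ideal case}
Put $x_i=\theta_i\pi_i/\rho$ and $w_j=P\pi_j^c\in[0,1]^K$, so that $\Omega_{ij}=\rho\,x_i^\top w_j\leq\rho$. Let $J$ be a set of columns that contains a pure node of each community. Let $\bar w$ be the average of $w_j$ over $J$, and define the \emph{shares}
\[
q_i(k)=x_i(k)\bar w(k)/x_i^\top\bar w .
\]
Thus $q_i(k)$ is the part of the expected degree of row $i$ into $J$ that is due to community $k$.

\begin{lem}\label{ideal}
(Ideal recovery). Under $\mathcal{Q}$, divide each row of $\Omega$ by its average over $J$. The convex hull of the resulting vectors is a simplex with vertices $v_k=(w_j(k)/\bar w(k))_{j\leq N}$, and row $i$ has barycentric coordinates $q_i$. Moreover,
\begin{equation}\label{recover}
\max_jv_k(j)=1/\bar w(k),\qquad \pi_i\propto\big(q_i(k)/\bar w(k)\big)_{k\leq K}.
\end{equation}
\end{lem}
The problem therefore splits into estimating the shares and estimating $K$ maxima over the columns. A column with few edges cannot be located, so we infer these maxima from moments of the whole column population.

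\subsection{The Simplex \& Moments (SiMo) algorithm}
Let $M$ be a large constant and $c_0\leq 1$ a small one, both fixed in the proofs. Let $A_j$ be the $j$-th column of $A$, let $s=\lceil\epsilon n\rceil$, and let $\mathsf{S}_r$ be the $r$-th elementary symmetric polynomial. Split the columns uniformly at random into sets $J_1,J_2,J_3$ whose sizes differ by at most one.
\begin{enumerate}
\item Let $\hat U$ hold the top $K$ eigenvectors of
\[
H=\frac1{|J_1|n\rho^2}\sum_{j\in J_1}\big(A_jA_j^\top-\diag(A_j)\big)\mathbf{1}\{\|A_j\|_1\leq2+Md\}.
\]
Let $z_i$ be the projection of $\sqrt n\,\hat U^\top e_i$ onto the centered ball of radius $1/(\tau\sqrt\epsilon)$.
\item Compute
\[
g_i=\frac1{|J_2|\rho}\sum_{j\in J_2}A_{ij},\qquad y_i=\frac1{|J_2|n\rho^2}\sum_{j\in J_2}A_{ij}\sum_{l\neq i}A_{lj}z_l .
\]
Run successive projection on the points $y_i/g_i$, and let $\hat V$ have the $K$ selected points as columns. Set $\hat q_i=\max(0,\hat V^{-1}y_i/g_i)$.
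\item Let $I_k$ be the set of $s$ rows with the largest $\hat q_i(k)$. For $0\leq r\leq s$, set
\[
\hat\mu_{k,r}=\frac1{|J_3|}\sum_{j\in J_3}\binom sr^{-1}\mathsf{S}_r\Big(\frac{A_{ij}}{\rho g_i}:i\in I_k\Big).
\]
\item Let $m=\lfloor c_0L\rfloor$ and $h=\lceil\sqrt{d/m}\rceil$, and write $T_m(2v-1)=\sum_{l=0}^mb_lv^l$. Let $\hat u_k$ be the largest multiple $u$ of $1/n$ in $(0,3/\epsilon]$ such that
\[
\hat f_k(u):=\sum_{l=0}^mb_l\,\hat\mu_{k,lh}\,u^{-lh}\geq2 .
\]
Output the probability vectors $\hat\pi_i\propto(\hat q_i(k)\hat u_k)_{k\leq K}$.
\end{enumerate}
If a step is undefined, the output is the uniform vector for every row. The running time is polynomial, since $\mathsf{S}_r$ is a coefficient of a product of $s$ linear factors. Step 4 uses only the moments whose order is a multiple of $h$. This focuses the Chebyshev polynomial on the columns near the maximum, and it lets one estimator cover all values of $d$.

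\section{Minimax results}\label{sec4}
\subsection{The rate}
From now on, $\bar w$ and $q_i$ are defined with $J=J_2$. Call the split \emph{regular} if, in each of $J_1,J_2,J_3$, the pure columns of each community make up a fraction at least $\epsilon-N^{-1/3}$. The first lemma controls the shares.

\begin{lem}\label{shares}
There is a constant $c_*>0$ such that, under $\mathcal{Q}$ with $\delta\leq c_*$, the following event $\mathcal{E}$ has probability at least $1-Cn^{-2}$. The split is regular and, after relabeling the communities,
\[
\max_i\big(\|\hat q_i-q_i\|+|g_i-x_i^\top\bar w|\big)\leq C\bar\delta .
\]
\end{lem}
In particular, all pure rows are clustered correctly once $\delta$ is small. The next lemma describes Step 3. Define
\[
u_{kj}=\frac1s\sum_{i\in I_k}\frac{x_i^\top w_j}{g_i},\qquad u_k^*=\max_ju_{kj},\qquad \mu_{k,r}=\frac1{|J_3|}\sum_{j\in J_3}u_{kj}^r .
\]
\begin{lem}\label{moments}
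Let $\delta\leq c_*$ with $c_*$ small enough. On $\mathcal{E}$ we have $u_{kj}=w_j(k)/\bar w(k)+O(\bar\delta)$, and $u_{kj}=u_k^*$ for every pure column $j$ of community $k$. Given the split and the columns in $J_1\cup J_2$, for $1\leq r\leq s$ and $\beta=u_k^*(1+C\bar\delta)$,
\[
|\E\hat\mu_{k,r}-\mu_{k,r}|\leq \frac{Cr^2\bar\delta^2\beta^r}{n},\qquad
\mathrm{Var}(\hat\mu_{k,r})\leq\frac{C\beta^{2r}}N\Big(1+\frac{Cr}d\Big)^r .
\]
\end{lem}
These lemmas lead to the upper bound in our first main result.

\begin{thm}\label{main}
(Minimax rate). For all $n\leq N\leq n^B$ and $0<\rho\leq1/2$,
\[
\R\asymp\min\{1,\delta+\gamma\},
\]
and SiMo attains this rate.
\end{thm}

\begin{cor}\label{cor}
As $n\to\infty$, the following statements hold.
\begin{itemize}
\item[(a)] If $d\geq\log N$, then
\[
\R\asymp\sqrt{\frac{\log n}{N\rho}}+\frac1{\sqrt{n\rho}\,\log^{3/2}n}.
\]
Hence the order of (\ref{qingrate}) can never be improved, and it is attainable if and only if $N=O(n\log^4n)$.
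\item[(b)] If $d$ is a fixed constant, then $\R$ is of order $\min\{1,\sqrt{n\log n/N}+(\log\log N/\log N)^2\}$.
\item[(c)] $\R\to0$ if and only if $\delta\to0$ and $d\geq N^{-o(1)}$.
\end{itemize}
\end{cor}
For example, let $N=n^2$ and $\rho=1/n$. Each row has of order $n$ edges, and its shares are estimated within $O(\sqrt{\log n/n})$. Yet the minimax error for the memberships is of order $(\log\log n/\log n)^2$.

\begin{rem}
Under $\mathcal{Q}$ we have $\sigma_K(P)\geq c$ and $\sigma_K(\Omega)\geq c\rho\sqrt{nN}$. So when $d\geq C\log N$, every member of $\mathcal{Q}$ meets the stated hypotheses of Corollary 4.7 in \cite{Qing}. By part (a), the row bound there fails for $N\gg n\log^4n$, for DiMSC and for every other estimator. The $K$ scale factors correspond to the diagonal matrix $J_*$ of \cite{Qing}. In the proof of Lemma 4.5 there, $\hat J_*-J_*$ is bounded only by the sizes of the two matrices, and the resulting term is then dropped.
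\end{rem}

\subsection{The exact risk for two communities}
For a probability measure $G$ on $[0,1]$ whose support has endpoints $t_-<t_+$, set
\[
\psi(G)=t_+/(1-t_-).
\]
Call $G$ \emph{$\epsilon$-pure} if both endpoints have mass at least $\epsilon$. When $K=2$, the columns form such a measure, and the odds $\pi_i(1)/\pi_i(2)$ equal $\psi(G)$ times a quantity that is easy to estimate. For $0<\epsilon<1/2$ and even $\ell\geq2$, define
\[
a_\ell(\epsilon)=\cosh\Big(\frac{\ach(1/\epsilon-1)}{\ell-1}\Big),\qquad
\phi_\ell(\epsilon)=\frac{a_\ell(\epsilon)-1}{3a_\ell(\epsilon)+1}.
\]
The next lemma says how far $\ell$ moments determine $\psi$.

\begin{lem}\label{extremal}
Let $\ell$ be even, $a=a_\ell(\epsilon)$ and $\kappa=2a/(1+a)$.
\begin{itemize}
\item[(a)] There are $\epsilon$-pure measures $G,\tilde G$ with the same first $\ell$ moments and with endpoints $(1-1/\kappa,1)$ and $(0,1/\kappa)$. Thus $\psi(G)=\kappa$ and $\psi(\tilde G)=1/\kappa$.
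\item[(b)] Suppose that $\ell=2$ and $a\leq9$, or that $\ell\geq4$ and $a\leq3/2$. (This holds whenever $\epsilon\geq1/10$.) Then $\psi(G)/\psi(\tilde G)\leq\kappa^2$ for all $\epsilon$-pure $G,\tilde G$ with the same first $\ell$ moments.
\end{itemize}
\end{lem}

\begin{thm}\label{exact}
(Exact risk). Let $K=2$ and $n\to\infty$.
\begin{itemize}
\item[(a)] Fix an even $\ell\geq 2$. If $Nd^{\ell+1}\to0$, then $\liminf\R\geq\phi_\ell(\epsilon)$. If $Nd^\ell\to\infty$, $\delta\to0$ and $\epsilon>1/10$, then $\limsup\R\leq\phi_\ell(\epsilon)$. When all these conditions hold, $\R\to\phi_\ell(\epsilon)$.
\item[(b)] If $\liminf\log N/\log n>1$ and $N^{-o(1)}\leq d=o(\log N)$, then for every $\epsilon\in(0,1/2)$,
\[
\R=(1+o(1))\frac{\ach^2(1/\epsilon-1)}{8L^2}.
\]
\end{itemize}
\end{thm}
When $d\to0$, the expected number of columns with $\ell$ edges is of order $Nd^\ell$. So the limit in (a) is set by the largest column degree in the network, and it stays constant while $d$ varies over a polynomial range. The first value is $\phi_2(\epsilon)=(1-2\epsilon)/(3-2\epsilon)$. For $\epsilon=1/4$, the first three are $1/5$, about $0.039$, and about $0.015$.

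\section{Discussion and conclusion}\label{sec5}
In this paper, we find the minimax rate for row memberships under DiDCMM and, for two communities, the exact risk in a range of sparse regimes. In a wide network, the error is governed by the $K$ numbers that convert shares into memberships. This has a practical consequence. If an application does not require the unit diagonal, one can report the shares, which are estimated within $O(\delta+1/n)$.

Our results assume fixed $K$, a diagonally dominant $P$, comparable row degrees and $N\leq n^B$. When the largest column degree is an odd number $\ell\geq3$, Theorem \ref{exact} places the risk asymptotically between $\phi_{\ell+1}$ and $\phi_{\ell-1}$ but does not give its limit. We have not determined the exact values for $K\geq3$, or for fixed $\ell$ and $\epsilon\leq1/10$.

\appendix
\section{Proofs for the algorithm}
\subsection{Proof of Lemma \ref{ideal}}
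The normalized row $i$ has entries $x_i^\top w_j/x_i^\top\bar w=\sum_kq_i(k)v_k(j)$. By (C1), $P$ is invertible, so the pure columns make $v_1,\dots,v_K$ linearly independent. Each $v_k$ occurs at a pure row. Finally, $w_j(k)\leq1$ with equality at the pure columns of community $k$, which gives (\ref{recover}). \qed

\subsection{Proof of Lemma \ref{shares}}
By Hoeffding's inequality for sampling without replacement, the split is regular with probability at least $1-3K\exp(-N^{1/3}/2)$. Fix a regular split. Then $\epsilon/2\leq\bar w(k)\leq1$ and $x_i^\top\bar w\geq\tau\epsilon/2$. Let $X$ have rows $x_i^\top$, and let $\Sigma_1,\Sigma_2$ be the averages of $w_jw_j^\top$ over $J_1,J_2$. By (C1), $\|P^{-1}\|\leq\sqrt K/\tau$. Together with (C2) and (C3), this gives
\[
\tau^2\epsilon nI\preceq X^\top X\preceq nI,\qquad cI\preceq\Sigma_1,\Sigma_2\preceq KI .
\]

\emph{Step 1.} Let $H_0=X\Sigma_1X^\top/n$. It has rank $K$, and its nonzero eigenvalues are at least $c$. Given that two specified entries of $A_j$ equal one, Markov's inequality shows that the column is discarded with probability at most $1/M$. Hence the entries of $\E H-H_0$ are at most $1/(nM)$ in absolute value off the diagonal, and at most $1/n$ on it. So $\|\E H-H_0\|\leq1/M+1/n$.

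Let $Y_j$ be the $j$-th summand of $H$ before scaling, and let $D_{ij}=\sum_{l\neq i}A_{lj}$. Then $\|Y_j\|\leq2+Md$. The matrix $Y_j^2$ has nonnegative entries, and its $i$-th row sum is at most $A_{ij}D_{ij}^2$. Hence $\|\E Y_j^2\|\leq\rho d(1+d)$. The matrix Bernstein inequality \cite{Tropp} gives, with probability at least $1-n^{-2}$,
\[
\|H-\E H\|\leq C\,\frac{\sqrt{N\rho d(1+d)\log n}+M(1+d)\log n}{Nn\rho^2}=C(\delta+M\delta^2).
\]
Let $U=X(X^\top X)^{-1/2}$. By the Davis--Kahan theorem, $\|\hat U-UO\|_F\leq C\|H-H_0\|$ for some orthogonal $O$. The rows of $\sqrt nUO$ lie in the ball of Step 1, so the matrix $Z$ with rows $z_i^\top$ satisfies $\|Z/\sqrt n-UO\|_F\leq\|\hat U-UO\|_F$. Choose $M$ large and then $c_*$ small, so that this is at most $\tau\sqrt\epsilon/2$. Then $\sigma_K(Z^\top X/n)\geq\tau\sqrt\epsilon/2$. It follows that $F=Z^\top X\Sigma_2/n$ satisfies $\|F\|+\|F^{-1}\|\leq C$.

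\emph{Step 2.} Condition on the columns in $J_1$. Then $\E g_i=x_i^\top\bar w$ and $\E y_i=Fx_i+O(1/n)$, where the error comes from omitting $l=i$. Each coordinate of the $j$-th summand of $y_i$ is at most $CA_{ij}D_{ij}$ in absolute value. The $l$-th factorial moment of $D_{ij}$ is at most $d^l$, and a set of size $r$ has at most $r!$ partitions. Therefore
\[
\E(A_{ij}D_{ij})^r\leq r!\,\rho d(1+d)^{r-1}\qquad(r\geq2).
\]
Bernstein's inequality in moment form applies, with variance factor $CN\rho d(1+d)$ and scale $C(1+d)$. It gives $\max_i\|y_i-\E y_i\|\leq C\delta$ with probability at least $1-n^{-2}$. Since $\log n/(N\rho)\leq\delta^2$, the same bound holds for $\max_i|g_i-\E g_i|$. Thus
\[
y_i/g_i=Vq_i+O(\bar\delta),\qquad V=F\,\diag(\bar w)^{-1},\qquad \|V\|+\|V^{-1}\|\leq C.
\]
We now use the following theorem of \cite{GV}. Let $V$ be invertible with condition number $\varkappa$, and let the $q_i$ be probability vectors that include $e_1,\dots,e_K$. If each $Vq_i$ is observed with error at most $\xi\leq c\,\sigma_K(V)/(\sqrt K\varkappa^2)$, then successive projection selects points within $C\varkappa^2\xi$ of the columns of $V$, in some order. Hence $\hat V=V+O(\bar\delta)$ after relabeling, and $\hat q_i=q_i+O(\bar\delta)$. \qed

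\subsection{Proof of Lemma \ref{moments}}
At least $s$ rows have $q_i(k)=1$, so every $i\in I_k$ has $q_i(k)\geq1-C\bar\delta$. Therefore $x_i/g_i=e_k/\bar w(k)+O(\bar\delta)$, and
\[
p_{ij}:=x_i^\top w_j/g_i=w_j(k)/\bar w(k)+O(\bar\delta)\qquad(i\in I_k).
\]
The average $u_{kj}$ is a linear function of $\pi_j^c$, with value $P_{kl}/\bar w(k)+O(\bar\delta)$ at $e_l$. Since $P_{kl}\leq1-\tau$ for $l\neq k$, its maximum is at $e_k$. This proves the first two claims. It also shows that $1/2\leq u_k^*\leq3/\epsilon$ and $0\leq p_{ij}\leq\beta$.

Fix $j\in J_3$ and write $p=(p_{ij})_{i\in I_k}$. The variables $\xi_i=A_{ij}/(\rho g_i)$ are independent with means $p_i$, so $\E\mathsf{S}_r(\xi)=\mathsf{S}_r(p)$. For $r=1$ there is no bias. For $r\geq2$, let $p(t)=(1-t)u_{kj}\mathbf{1}+tp$ for $0\leq t\leq1$. Since $u_{kj}$ is the mean of the coordinates of $p$,
\[
\frac{\mathrm{d}}{\mathrm{d}t}\mathsf{S}_r(p(t))=\frac1s\sum_{i<l}(p_i-p_l)(\partial_i-\partial_l)\mathsf{S}_r(p(t))
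=-\frac ts\sum_{i<l}(p_i-p_l)^2\,\mathsf{S}_{r-2}(p(t)_{-i,-l}),
\]
where the subscript deletes two coordinates. The absolute value is at most
\[
\frac{C\bar\delta^2}s\binom s2\binom{s-2}{r-2}\beta^{r-2}=\frac{C\bar\delta^2}s\binom sr\binom r2\beta^{r-2}.
\]
As $\mathsf{S}_r(p(0))=\binom sru_{kj}^r$, the bias bound follows.

For the variance, $\E\xi_i^2\leq C\beta^2/\rho$. Let $I,\tilde I$ be independent uniform $r$-subsets of $I_k$. A given $l$-subset lies in $\tilde I$ with probability at most $(r/s)^l$. Hence
\[
\binom sr^{-2}\E\mathsf{S}_r(\xi)^2\leq\beta^{2r}\,\E(1+C/\rho)^{|I\cap\tilde I|}
\leq\beta^{2r}\sum_{l=0}^r\binom rl\Big(\frac{Cr}{s\rho}\Big)^l=\beta^{2r}\Big(1+\frac{Cr}{s\rho}\Big)^r.
\]
The columns are independent and $s\rho\geq\epsilon d$, which gives the variance bound. \qed

\subsection{Proof of the upper bound in Theorem \ref{main}}
The loss is at most 2, so we may assume that $\delta+\gamma$ is below a small constant, chosen after $c_0$. Then $L$ is large: for $d\leq1$ this follows from the smallness of $\gamma$, and for $d>1$ from (\ref{rates}). So $m\geq c_0L/2$, and $\zeta:=4/(\epsilon m^2h)\leq1$. Also $mh\leq m+\sqrt{md}\leq s$.

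Work on $\mathcal{E}$, conditionally as in Lemma \ref{moments}. Replacing $\hat\mu$ by $\mu$ in $\hat f_k$ gives
\[
f_k(u)=\frac1{|J_3|}\sum_{j\in J_3}T_m\big(2(u_{kj}/u)^h-1\big).
\]
If $u\geq u_k^*$, then $f_k(u)\leq1$. Let $u_0$ be the largest multiple of $1/n$ that is at most $u_k^*/(1+\zeta)$. At $u_0$, every summand is at least $-1$. The pure columns of community $k$ form a fraction at least $\epsilon/2$ of $J_3$, and their summands are at least $T_m(1+2h\zeta)\geq8/\epsilon$. So $f_k(u_0)\geq3$. It follows that $u_0\leq\hat u_k\leq u_k^*$ whenever
\begin{equation}\label{good}
\sum_{l=0}^m|b_l|\,u_0^{-lh}\,|\hat\mu_{k,lh}-\mu_{k,lh}|<1 .
\end{equation}

We bound the three factors that enter (\ref{good}). The constants in these bounds do not depend on $c_0$, and we use $m\leq c_0L\leq c_0\log N$.
\begin{itemize}
\item The coefficients $b_l$ alternate in sign, so $\sum_l|b_l|=T_m(3)\leq6^m\leq N^{2c_0}$.
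\item We have $d\bar\delta^2\leq C\log n$. For $d\geq1$ this uses $N\geq n$, and for $d<1$ it uses $\bar\delta\leq1$. Hence $mh\bar\delta\leq C\sqrt{c_0}\log N$. Since $\beta/u_0\leq1+C(\bar\delta+\zeta)$ and $mh\zeta\leq4/\epsilon$, we get $(\beta/u_0)^{mh}\leq CN^{C\sqrt{c_0}}$.
\item If $d>m$, then $h\leq2\sqrt{d/m}$ and $(1+Cmh/d)^{mh}\leq e^{4Cm}$. If $d\leq m$, then $h=1$ and $(1+Cm/d)^m\leq C^m(e+d^{-1}\log N)^{c_0L}=C^mN^{c_0}$. Both bounds are at most $N^{Cc_0}$.
\end{itemize}
By Lemma \ref{moments}, the biases contribute at most $CN^{C\sqrt{c_0}}(\log N)^2/n$ to (\ref{good}). The centered terms contribute a variable with second moment at most $CN^{C\sqrt{c_0}-1}$. Since $N\leq n^B$, we can fix $c_0$ so small that (\ref{good}) fails with probability at most $N^{-3/4}$.

Finally, $h\geq\sqrt{(m+d)/(2m)}$ gives $\zeta\leq C\gamma$. Also $\gamma\geq cn^{-1/2}(\log n)^{-3/2}$, which dominates $1/n$ and all the failure probabilities. Thus $\hat u_k=1/\bar w(k)+O(\delta+\gamma)$ for all $k$, with probability $1-O(\gamma)$. Lemma \ref{shares} and (\ref{recover}) now give $\E\mathcal{L}\leq C(\delta+\gamma)$. \qed

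\section{Two moment problems}
\begin{lem}\label{cheb}
For $m\geq1$ and $a>1$, there are probability measures $\nu$ on $[-1,a]$ and $\tilde\nu$ on $[-1,1]$ with the same first $m$ moments, such that $\tilde\nu(\{1\})\geq\nu(\{a\})=2/(1+T_m(a))$.
\end{lem}
\begin{proof}
Let $\xi_k=\cos(k\pi/m)$ for $0\leq k\leq m$, and let $\lambda_k=\prod_{l\neq k}(a-\xi_l)/(\xi_k-\xi_l)$. Then $f(a)=\sum_k\lambda_kf(\xi_k)$ for every polynomial $f$ of degree at most $m$. The sign of $\lambda_k$ is $(-1)^k$, and $\lambda_0\geq1$. Taking $f=1$ and $f=T_m$ gives $\sum_k\lambda_k=1$ and $\sum_k|\lambda_k|=T_m(a)$. Let $\nu$ put weight 1 at $a$ and weight $|\lambda_k|$ at $\xi_k$ for odd $k$. Let $\tilde\nu$ put weight $\lambda_k$ at $\xi_k$ for even $k$. Divide both by their common total weight $(1+T_m(a))/2$.
\end{proof}

\subsection{Proof of Lemma \ref{extremal}}
Let $m=\ell-1$. Then $m$ is odd and $T_m(a)=1/\epsilon-1$. The parenthetical claim in (b) follows from $T_1(9)=T_3(3/2)=9$.

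(a) Take $\nu,\tilde\nu$ from Lemma \ref{cheb}, so that $\nu(\{a\})=2\epsilon$. Let $G$ be the equal mixture of $\nu$ and the reflection of $\tilde\nu$ about zero, and let $\tilde G$ be the reflection of $G$. Their first $m$ moments agree by Lemma \ref{cheb}, and their $\ell$-th moments agree because $\ell$ is even. The endpoints $-1$ and $a$ of $G$ each have mass at least $\epsilon$. Mapping $[-a,a]$ affinely onto $[0,1]$ gives the stated pair.

(b) Consider the convex hulls of the two supports. The common mean is interior to both intervals. We bound the two factors of
\[
\frac{\psi(G)}{\psi(\tilde G)}=\frac{t_+}{\tilde t_+}\cdot\frac{1-\tilde t_-}{1-t_-}.
\]

\emph{The case $\ell\geq4$.} Choose increasing affine coordinates in which the two intervals have intersection $[-1,1]$ and union $[-y,x]$, where $x,y\geq1$. The original points 0 and 1 lie outside $(-y,x)$. Therefore
\begin{equation}\label{ratio}
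\frac{\psi(G)}{\psi(\tilde G)}\leq\frac{x+y}{1+y}\cdot\frac{x+y}{1+x}.
\end{equation}
We claim that $T_m(x)+T_m(y)\leq2(1/\epsilon-1)=2T_m(a)$. If the intervals are $[-1,x]$ and $[-y,1]$, integrating $T_m$ against both measures gives
\[
\epsilon T_m(x)-(1-\epsilon)\leq-\epsilon T_m(y)+(1-\epsilon).
\]
Otherwise they are $[-y,x]$ and $[-1,1]$. Integrating $T_\ell$, which is at least $-1$ on the real line, gives
\[
\epsilon T_\ell(x)+\epsilon T_\ell(y)-(1-2\epsilon)\leq1.
\]
Since $T_m\leq T_\ell$ on $[1,\infty)$, the claim holds in both cases.

The derivative $T_m'(v)$ is a positive multiple of a nonempty product of factors $v^2-r^2$ with $|r|<1$. So $T_m'(v)/v^2$ increases on $[1,\infty)$, and $u\mapsto T_m(u^{1/3})$ is convex and increasing there. Jensen's inequality gives $x^3+y^3\leq2a^3$. With $\xi=(x-y)^2/(x+y)^2\in[0,1]$, this yields
\[
\frac2{x+y}\geq\frac{(1+3\xi)^{1/3}}a\geq\frac{1+\xi/2}a .
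\]
Consequently,
\[
\frac{4(1+x)(1+y)}{(x+y)^2}=\Big(1+\frac2{x+y}\Big)^2-\xi\geq\Big(1+\frac1a\Big)^2+\xi\Big(\frac1a+\frac1{a^2}-1\Big).
\]
The last bracket is positive for $a\leq3/2$. So the right side of (\ref{ratio}) is at most $\kappa^2$.

\emph{The case $\ell=2$.} Now choose coordinates in which the common mean is 0 and the common variance is 1, and let the union be $[-y,x]$. Cantelli's inequality gives $\epsilon\leq1/(1+x^2)$, and likewise for $y$. So $x,y\leq\sqrt a\leq3$. If either measure has endpoints $-p$ and $q$, integrating $(v+p)(q-v)\geq0$ gives $pq\geq1$. Hence the intersection contains $[-1/x,1/y]$. As in (\ref{ratio}),
\[
\frac{\psi(G)}{\psi(\tilde G)}\leq\frac{(x+y)^2}{(x+1/x)(y+1/y)}.
\]
The derivative of the right side in $x$ has the sign of $x^3+3x-y(x^2-1)$. This is positive for $x\leq1$, and it is at least $(x-1)^3+4$ for $x\geq1$ because $y\leq3$. By symmetry, the maximum is at $x=y=\sqrt a$, where the value is $\kappa^2$. \qed

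\section{Proofs of the minimax results}
\subsection{A family of networks}
Define reference vectors $x_1^0,\dots,x_n^0$ by taking $\lceil\epsilon n\rceil$ copies of each $e_k$ and letting the other $n_0\geq cn$ vectors equal $(e_1+e_2)/2$. For $t\in[0,1]$, let $\PP_t$ be the law of a column with independent Bernoulli entries of means $\rho\,(x_i^0(1)t+x_i^0(2)(1-t))$. Write $\PP_G=\int\PP_t\,G(\mathrm{d}t)$.

For $0\leq t_-<t_+\leq1$ and $t_j\in[t_-,t_+]$, set
\begin{equation}\label{canon}
P=\begin{pmatrix}1&\frac{t_-}{t_+}\\[2pt]\frac{1-t_+}{1-t_-}&1\end{pmatrix}\oplus I_{K-2},\qquad
\pi_j^c=\frac{(t_j-t_-)e_1+(t_+-t_j)e_2}{t_+-t_-}.
\end{equation}
A direct calculation gives
\begin{equation}\label{canonw}
w_j=\frac{t_j}{t_+}\,e_1+\frac{1-t_j}{1-t_-}\,e_2 .
\end{equation}
Define the row parameters by $x_i=\diag(t_+,1-t_-,1,\dots,1)\,x_i^0$. Then column $j$ has law $\PP_{t_j}$, whatever $t_-$ and $t_+$ are. The mixed rows, however, have membership $(\psi e_1+e_2)/(1+\psi)$ with $\psi=t_+/(1-t_-)$. Conditions (C1) and (C3) hold if $t_-=0$ and $t_+\geq1/2$, or if $t_+=1$ and $t_-\leq1/2$.

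Take two such choices of endpoints, with values $\psi,\tilde\psi$ and membership matrices $\Pi,\tilde\Pi$. Under each choice, draw the column memberships i.i.d., giving every $e_k$ probability at least $\epsilon+N^{-1/3}$. Let $\Delta$ be the total variation distance between the two marginal laws of one column. By Hoeffding's inequality, conditioning on (C2) changes each law of $A$ by $o(1)$ in total variation. A nontrivial permutation costs 2 on some pure row, so $\mathcal{L}(\Pi,\tilde\Pi)=2|(1+\psi)^{-1}-(1+\tilde\psi)^{-1}|$. The triangle inequality gives $\mathcal{L}(\hat\Pi,\Pi)+\mathcal{L}(\hat\Pi,\tilde\Pi)\geq\mathcal{L}(\Pi,\tilde\Pi)$. Integrating this against the minimum of the two conditioned laws, we obtain
\begin{equation}\label{lecam}
\R\geq\Big|\frac1{1+\psi}-\frac1{1+\tilde\psi}\Big|\,\big(1-N\Delta-o(1)\big).
\end{equation}

\begin{lem}\label{tv}
Let $G,\tilde G$ be probability measures on $[0,1]$ with the same first $m$ moments. Then $\TV(\PP_G,\PP_{\tilde G})\leq\sum_{k>m}d^k/k!$. If both are supported within distance $\omega$ of $3/4$, then also $\TV(\PP_G,\PP_{\tilde G})\leq\sum_{k>m}\sqrt{(8d\omega^2)^k/k!}$.
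\end{lem}
\begin{proof}
Write the law of entry $i$ as $Q_i+(t-t_0)\chi_i$, where $Q_i$ is its law at $t_0$ and the signed measure $\chi_i$ has total mass zero and $\|\chi_i\|_1\leq2\rho$. Expanding the product gives $\PP_t=\sum_k(t-t_0)^kR_k$, where $R_k$ is a sum of $\binom nk$ products, each with $k$ factors $\chi_i$. If both supports lie within $\omega$ of $t_0$, then
\[
\TV(\PP_G,\PP_{\tilde G})\leq\sum_{k>m}\omega^k\|R_k\|_1 .
\]
We always have $\|R_k\|_1\leq(2d)^k/k!$. Taking $t_0=\omega=1/2$ gives the first bound.

Now let $t_0=3/4$. If $\chi_i\neq0$, then $Q_i$ has mean in $[\rho/4,1/2]$, so $\mathrm{d}\chi_i/\mathrm{d}Q_i$ is centered with variance at most $8\rho$. Products of these densities over distinct index sets are orthogonal under $\PP_{t_0}$. By the Cauchy--Schwarz inequality, $\|R_k\|_1^2\leq\binom nk(8\rho)^k\leq(8d)^k/k!$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{main}}
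\emph{The term $\gamma$.} Fix $\epsilon_1\in(\epsilon,1/K)$, and choose $c_1\in(0,1]$ so small that
\[
(1-(K-1)\epsilon_1)\,\frac2{1+\cosh c_1}\geq\epsilon_1 .
\]
Set $m=\lceil4L\rceil$, $a=\cosh(c_1/m)\leq2$ and $\omega=\frac1{10}\sqrt{m/(m+ed)}$. Let $G,\tilde G$ be the images of the two measures of Lemma \ref{cheb} under $\xi\mapsto3/4+\omega\xi/2$.

Draw each column as follows. For each $k\geq3$, it is pure in community $k$ with probability $\epsilon_1$. With probability $\epsilon_1$ it has $t_j=0$. Otherwise $t_j$ is drawn from $G$ under the first prior and from $\tilde G$ under the second. Both priors have $t_-=0$, and both give every pure type probability at least $\epsilon_1$. Their values of $\psi=t_+\in[3/4,1]$ differ by
\[
\omega(a-1)/2\geq c\,m^{-3/2}(m+d)^{-1/2}\geq c\min(1,\gamma).
\]
For the last step, note that $m\leq5L$ if $L\geq1$, while $m\leq4$ and $d\leq1$ if $L<1$.

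Only the component drawn from $G$ or $\tilde G$ contributes to $\Delta$. By Lemma \ref{tv} and the bound $k!\geq(m/e)^k$ for $k>m$,
\[
\Delta\leq\sum_{k>m}2^{-k}(e+m/d)^{-k/2}\leq\tfrac12(e+L/d)^{-2L}.
\]
Let $v=e+d^{-1}\log N$. Then $e+L/d\geq v/\log v\geq\sqrt v$ and $v^L=N$. So $N\Delta\leq1/2$, and (\ref{lecam}) gives $\R\geq c\min(1,\gamma)$.

\emph{The term $\delta$.} Let $P=I$ and $\theta_i=\rho$, and let the columns be pure with i.i.d.\ uniform labels. In the reference model, $\pi_i=x_i^0$ for all $i$. For each of the $n_0$ mixed rows $i$, define an alternative by adding $\zeta(e_1-e_2)$ to $\pi_i$, where $\zeta=\min(1,\delta)/8$. Any two alternatives are at distance $2\zeta$ in $\mathcal{L}$.

Fix an alternative $i$ and a column. The entries outside row $i$ have the same law as in the reference model. Given these entries, let $p_1,p_2$ be the posterior probabilities of the labels 1 and 2. Entry $i$ then has mean $\rho(p_1+p_2)/2$ in the reference model, and the alternative adds $\rho\zeta(p_1-p_2)$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we see that the column contributes at most $4\rho\zeta^2\,\E|p_1-p_2|$. By symmetry, $p_1=p_2$ when all the other entries are zero. So $\E|p_1-p_2|\leq\min(1,d)$, and the total divergence from the reference model is at most
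\[
4N\rho\zeta^2\min(1,d)\leq8\zeta^2\delta^{-2}\log n\leq\tfrac18\log n .
\]
By Fano's inequality, every test among the $n_0\geq cn$ alternatives errs with average probability at least $1/2$. Condition (C2) fails with probability $o(1)$. Hence $\R\geq\zeta/3$. \qed

\subsection{Proof of Corollary \ref{cor}}
We have $\log N\asymp\log n$. In (a), $L\asymp\log n$ and $L\leq d$, and the ratio $\gamma/\delta$ is of order $\sqrt{N/n}/\log^2n$. In (b), $L\sim\log N/\log\log N$. For (c), if $L$ is bounded along a subsequence, then $d\to0$ along it. So $\gamma\to0$ if and only if $L\to\infty$, and this is equivalent to $d\geq N^{-o(1)}$. \qed

\subsection{Proof of Theorem \ref{exact}}
Under the conditions of (b), we have
\begin{equation}\label{Lfacts}
L\to\infty,\qquad L=o(\log N),\qquad L/d\to\infty,\qquad L\log(L/d)\sim\log N,
\end{equation}
and $\bar\delta$ is at most a fixed negative power of $N$. We also use that, as $\ell\to\infty$,
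\begin{equation}\label{phias}
\phi_\ell(\epsilon+o(1))\sim\ach^2(1/\epsilon-1)/(8\ell^2).
\end{equation}

\emph{Lower bounds.} Draw the $t_j$ from the two measures of Lemma \ref{extremal}(a), with $\epsilon+N^{-1/3}$ in place of $\epsilon$. Since $\kappa<2$, conditions (C1) and (C3) hold. The first factor in (\ref{lecam}) is $(\kappa-1)/(\kappa+1)=(a-1)/(3a+1)$. By Lemma \ref{tv},
\[
\R\geq\phi_\ell(\epsilon+N^{-1/3})\Big(1-N\sum_{k>\ell}\frac{d^k}{k!}-o(1)\Big).
\]
This gives the lower bound in (a). For (b), fix $\alpha\in(0,1)$ and take an even $\ell\sim(1+\alpha)L$. By (\ref{Lfacts}), the sum is at most $(ed/\ell)^\ell=N^{-1-\alpha+o(1)}$. Apply (\ref{phias}) and let $\alpha\downarrow0$.

\emph{Upper bounds.} In (a), use the given $\ell$. In (b), fix $\alpha\in(0,1)$ and take an even $\ell\sim(1-\alpha)L$. Set
\[
\eta=\bar\delta+\sqrt{(1+\ell/d)^\ell/N}.
\]
In both cases $C^\ell\eta\to0$ for every constant $C$. In (b), this holds because $(1+\ell/d)^\ell=N^{1-\alpha+o(1)}$ and $C^\ell=N^{o(1)}$. Run Steps 1--3 of SiMo and work on $\mathcal{E}$. We replace Step 4 by a confidence set for $\psi$.

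First we put the unknown parameter in the form (\ref{canon}), with
\[
t_+=\frac{1-P_{21}}{1-P_{12}P_{21}},\qquad t_-=P_{12}t_+,\qquad t_j=\pi_j^c(1)t_++\pi_j^c(2)t_- .
\]
By (C1), $t_+-t_-\geq\tau^2$. Let $G$ be the empirical law of the $t_j$ over $J_3$, and let $\bar t$ be their mean over $J_2$. Then $G$ is $(\epsilon-N^{-1/3})$-pure, its variance is at least $c$, and $c\leq\bar t\leq1-c$. From (\ref{canonw}), (\ref{recover}) and Lemma \ref{moments},
\begin{gather}
\pi_i\propto\big(\psi(G)\,q_i(1)(1-\bar t),\ q_i(2)\,\bar t\,\big),\label{odds}\\
u_{1j}=\frac{t_j}{\bar t}+O(\bar\delta),\qquad u_{2j}=\frac{1-t_j}{1-\bar t}+O(\bar\delta).\notag
\end{gather}

Next we estimate $\bar t$ and the moments of $G$. By Lemma \ref{moments}, for $r\leq\ell$, the statistics $\hat\mu_{1,r}$ and $\hat\mu_{2,r}$ estimate the $r$-th moments of $t/\bar t$ and $(1-t)/(1-\bar t)$ under $G$ with mean absolute error at most $C^\ell\eta$. By Markov's inequality, all these errors are at most $\eta^{2/3}$, except with probability $C^\ell\eta^{1/3}=o(\ell^{-2})$. The standard deviations of the two variables are in the ratio $(1-\bar t):\bar t$. So we set
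\[
\hat s_k=(\hat\mu_{k,2}-\hat\mu_{k,1}^2)^{1/2},\qquad \hat t=\hat s_2/(\hat s_1+\hat s_2),
\]
and obtain $|\hat t-\bar t|\leq C\eta^{2/3}$. It follows that $\hat t^{\,r}\hat\mu_{1,r}$ is within $C^\ell\eta^{2/3}\leq\eta^{1/2}$ of the $r$-th moment of $G$.

Let $\mathcal{G}$ be the set of $(\epsilon-N^{-1/3})$-pure measures whose endpoints are at least $\tau^2$ apart and whose first $\ell$ moments are within $\eta^{1/2}$ of these estimates. Then $G\in\mathcal{G}$. Take any $G_1,G_2\in\mathcal{G}$. Their means differ by $o(1)$, and each mean is at least $\epsilon\tau^2/2$ from the endpoints of its measure. So the convex hulls of the two supports share an interval of length at least $c$.

Place $\ell+1$ equally spaced nodes across this interval. The Lagrange polynomial of node $k$ has coefficients whose absolute values sum to at most
\[
\frac{2^\ell(\ell/c)^\ell}{k!\,(\ell-k)!}\leq C^\ell .
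\]
Define a signed measure $\chi$ by giving each node the integral of its Lagrange polynomial against $G_1-G_2$. Then $\chi$ and $G_1-G_2$ have the same moments of orders $0,\dots,\ell$, and $\|\chi\|_1\leq C^\ell\eta^{1/2}=o(1)$. After normalization, $G_1+\chi^-$ and $G_2+\chi^+$ are $(\epsilon-o(1))$-pure, have exactly the same first $\ell$ moments, and keep the endpoints of $G_1$ and $G_2$.

Lemma \ref{extremal}(b) applies to this pair, in (a) because $\epsilon>1/10$ and in (b) because $a_\ell\to1$. Therefore $\sup_{\mathcal{G}}\psi/\inf_{\mathcal{G}}\psi\leq\kappa^2$, where $\kappa$ is computed at $\epsilon-o(1)$ and the $o(1)$ is uniform over $\mathcal{Q}$.

Finally, substitute $\hat q_i$ and $\hat t$ in (\ref{odds}), and let $\psi$ run from $\inf_{\mathcal{G}}\psi$ to $\sup_{\mathcal{G}}\psi$. The first coordinate of the normalized vector sweeps an interval of length at most
\[
\sup_{v\geq0}\Big(\frac{\kappa^2v}{1+\kappa^2v}-\frac v{1+v}\Big)=\frac{\kappa-1}{\kappa+1}=\phi_\ell(\epsilon-o(1)).
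\]
This interval contains a point within $O(\eta^{2/3})$ of $\pi_i(1)$. Let $\hat\pi_i(1)$ be its midpoint and $\hat\pi_i(2)=1-\hat\pi_i(1)$, with the uniform vector as output if any step is undefined. The $\ell_1$ error is twice the error in the first coordinate, so
\[
\R\leq\phi_\ell(\epsilon-o(1))+o(\ell^{-2}).
\]
This proves the upper bound in (a). For (b), apply (\ref{phias}) and let $\alpha\downarrow0$. \qed

\end{document}
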